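# Worst-case variance of quantum neural networks with few measured qubits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum neural network often predicts the label of an $n$-qubit state by measuring only $m<n$ qubits. Kardashin and Antipin found the resulting variance when the label is the weight in a mixture of a rank-two state with the maximally mixed state. Here we treat mixtures of two arbitrary states. We determine the worst-case excess variance up to absolute constants, for all $n$ and $m$, every number of auxiliary qubits, and every value of the quantum Fisher information. Without auxiliary qubits it decays as $2^{-2m/3}$, more slowly than the $2^{-m}$ of the known example. One auxiliary qubit improves this to $2^{-2m}$, with the same number of outcomes. We also find the exact leading constants for weakly distinguishable states and for regression on arbitrary training sets.

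## I. Introduction

In regression on quantum data, a circuit transforms a labeled state, and the expectation of an observable serves as the prediction [1–3]. The variance of this observable sets the number of shots needed. Architectures such as quantum convolutional neural networks [4] read out only a few qubits, so it is important to know how much variance this adds.

Kardashin and Antipin [1] studied this question for the weight $\alpha$ in $\alpha\rho^{(1)}+(1-\alpha)\rho^{(2)}$. They reduced it to maximizing an $f$-divergence over projectors of fixed rank, and found the optimal projectors for maximally mixed $\rho^{(2)}$. If in addition $\rho^{(1)}$ has rank at most two, their optimal observable on $m<n$ qubits has variance
$$
(1-\alpha)\Big(\alpha+\frac1{2^m-1}\Big). \tag{1}
$$
Their majorization argument needs $\rho^{(2)}$ to be proportional to the identity. They also noted that Naimark's extension lifts the rank constraint.

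Related questions arise in metrology with a fixed detector [5, 6]. Zhou, Michalakis and Gefen [6] proved that unitary preprocessing is as good as a general channel for pure states, and gave a mixed-state example where it is worse. Yamagata [7] bounded the number of outcomes sufficient for exact optimality.

Classically, merging symbols into $k$ groups of unrestricted size is well understood. The additive loss is of order $k^{-2}$ [8, 9], and a small divergence shrinks by at most a logarithmic factor [10, 11]. Groups of prescribed probability were treated in [12]. A partial measurement imposes a different constraint, since it fixes the *dimension* of each group.

In this work we remove both assumptions on the states in [1] and prove matching upper and lower bounds on the worst-case variance. The rate $2^{-m}$ of Eq. (1) does not hold in general. We find the true rate, and show that it comes from the ranks of the projectors rather than from the number of outcomes.

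Section II states the problem, and Section III reduces it to the approximation of one operator. Section IV presents the results, and Section V concludes. The proofs are in the Appendices.

## II. Problem statement

Let $\rho^{(1)}\ne\rho^{(2)}$ be arbitrary $n$-qubit states, which need not commute, and let
$$
\rho_\alpha=\alpha\rho^{(1)}+(1-\alpha)\rho^{(2)},\qquad 0\le\alpha\le1 .
$$
We attach $a$ auxiliary qubits in the state $|0\rangle$, apply any unitary $U$, and measure $m$ qubits, where $1\le m<n$ and $0\le a\le m$. The two circuits of [1] are the cases $a=0$ and $a=m$. Throughout,
$$
d=2^n,\qquad k=2^m,\qquad b=2^{n+a-m},\qquad k_a=2^m-2^{m-a}.
$$
The $k$ outcomes correspond to the operators
$$
E_j=\langle0|^{\otimes a}\,U^\dagger\big(\mathbb 1\otimes|j\rangle\langle j|\big)U\,|0\rangle^{\otimes a},
\qquad \operatorname{Tr}E_j\le b. \tag{2}
$$
Outcome $j$ is assigned a value $\lambda_j$, which defines an observable $M$. Following [1], we minimize the total variance of an unbiased prediction:
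$$
V_{m,a}=\inf_{U,\lambda}\int_0^1\Delta^2_{\rho_\alpha}M\,d\alpha
\quad\text{subject to}\quad\langle M\rangle_{\rho_\alpha}=\alpha\ \text{ for all }\alpha. \tag{3}
$$
Let $V_*$ be the same infimum over all measurements. Our task is to compare $V_{m,a}$ with $V_*$.

## III. Methods

Put $\rho=\rho_{1/2}$ and $\delta=(\rho^{(1)}-\rho^{(2)})/2$. Since $-\rho\le\delta\le\rho$, the equation
$$
\tfrac12(\rho X+X\rho)=\delta \tag{4}
$$
has a unique Hermitian solution on the support of $\rho$, which we extend by zero. Let $|i\rangle$ be an eigenbasis of $X$ with eigenvalues $x_i$, and put $w_i=\langle i|\rho|i\rangle$. We write $\mathbb E F(x)=\sum_iw_iF(x_i)$.

Equation (4) gives $\langle i|\delta|i\rangle=w_ix_i$, so $|x_i|\le1$ and $\mathbb Ex=0$. The operator $2X$ is the symmetric logarithmic derivative at $\alpha=1/2$. The quantum Fisher information there [13] is $I_q=4t$, where
$$
t=\operatorname{Tr}\rho X^2=\mathbb Ex^2\in(0,1].
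$$

For a measurement $E$, let $p_j=\operatorname{Tr}E_j\rho$ and $\delta_j=\operatorname{Tr}E_j\delta$. Its classical Fisher information is $4t(E)$, where $t(E)=\sum_{p_j>0}\delta_j^2/p_j$.

With $\lambda_j=(1+y_j)/2$, the constraints in (3) become $\sum_jp_jy_j=0$ and $\sum_j\delta_jy_j=1$. The total variance becomes $\frac14\sum_jp_jy_j^2-\frac1{12}$. By the Cauchy–Schwarz inequality, its minimum is $1/(4t(E))-1/12$, attained at $y_j=\delta_j/(p_jt(E))$. This formula is from [1].

For any state $\rho$ and Hermitian $X$, we now define the *loss*
$$
\mathcal D_{m,a}=\inf_{U,\;c\in\mathbb R^k}\ \sum_j\operatorname{Tr}\big[E_j(X-c_j)\rho(X-c_j)\big]. \tag{5}
$$
By (4), the sum equals
$$
\operatorname{Tr}\rho X^2-2\sum_jc_j\delta_j+\sum_jc_j^2p_j. \tag{6}
$$
Its minimum over $c$ is $t-t(E)$. This is nonnegative, and it vanishes for the measurement in the basis $|i\rangle$. Therefore
$$
V_*=\frac1{4t}-\frac1{12},\qquad V_{m,a}=\frac1{4(t-\mathcal D_{m,a})}-\frac1{12}.
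$$
We measure the excess variance by
$$
R=I_q\,(V_{m,a}-V_*)=\frac{\mathcal D_{m,a}}{t-\mathcal D_{m,a}}. \tag{7}
$$
The relative excess $V_{m,a}/V_*-1$ equals $R/(1-t/3)$, so it lies between $R$ and $3R/2$.

## IV. Results

We first give the results for mixtures, and then turn to general regression tasks.

### A. Convex combination of arbitrary states

Let $R_{n,m,a}(t)$ be the supremum of $R$ over all pairs of $n$-qubit states with $I_q=4t$.

**Theorem 1.** *Let $1\le m<n$ and $0<t\le1$.*

*(a) Without auxiliary qubits,*
$$
\frac z{409}\le R_{n,m,0}(t)\le83z,\qquad\text{where}\quad z=\frac1{2^mt}+\frac{(1-t)^{1/3}}{(2^mt)^{2/3}}.
$$

*(b) For $1\le a\le m$, up to positive absolute constant factors,*
$$
R_{n,m,a}(t)\asymp\frac{(1-t)\,\ell^2}{2^m(2^m+\ell)},\qquad\text{where}\quad \ell=\min\{2^n,\ln(e/t)\}.
$$

For fixed $t\in(0,1)$, the two rates are $2^{-2m/3}$ and $2^{-2m}$. The slower rate occurs even when only one qubit is left unmeasured.

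One regime of part (b) has a known classical counterpart. For distributions and groups of unrestricted size, Pensia, Jog and Loh found the order $\ell/k$ when $k\ll\ell$ [11, Theorem 3.2 and Lemma 3.6]; see also [10]. Their bound guarantees at most a constant fraction of the divergence, and it does not cover $a=0$.

For weakly distinguishable states we also obtain the constants.

**Theorem 2.** *Let $t\to0$. If $2^mt\to\infty$, then*
$$
\sup_{n}R_{n,m,0}(t)=(1+o(1))\Big(\frac{3}{2^mI_q}\Big)^{2/3}.
$$
*If $2^m/\ln(1/t)\to\infty$, then, uniformly in $1\le a\le m$,*
$$
\sup_{n}R_{n,m,a}(t)=\frac{1+o(1)}{12}\Big(\frac{\ln(1/t)}{2^m-2^{m-a}}\Big)^2 .
$$

The proofs are in Appendices A and B, and the idea is as follows. Rounding the spectrum of $X$ to $J$ values loses about $J^{-2}$. Each resulting eigenspace must then be padded to a dimension divisible by $b$. For $a=0$ the padding vectors carry probability, which adds a loss of about $J/k$. The best choice is $J\sim k^{1/3}$. An auxiliary qubit supplies $d$ vectors of probability zero, so that $J$ can be of order $k$.

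#### 1. Number of measured qubits

Theorem 1 and Eq. (7) give the size of the register needed for a prescribed variance.

**Corollary 3.** *Let $0<t\le1/2$ and $0<\varepsilon\le1$. The least $m$ that guarantees $V_{m,a}\le(1+\varepsilon)V_*$ for all $n>m$ and all pairs with $I_q=4t$ is*
$$
\begin{aligned}
m&=\log_2\frac1t+\frac32\log_2\frac1\varepsilon+O(1)&&\text{for }a=0,\\
m&=\log_2\ln\frac et+\frac12\log_2\frac1\varepsilon+O(1)&&\text{for }a=1.
\end{aligned}
$$

Thus one auxiliary qubit shortens the measured register threefold as $\varepsilon\to0$, and exponentially as $t\to0$.

#### 2. Depolarizing noise

The next statement, proved in Appendix A4, explains the faster rate in Eq. (1).

**Proposition 4.** *If $\rho^{(2)}=\mathbb 1/d$, then $\mathcal D_{m,0}\le2/(2^m+1)$ for every $\rho^{(1)}$. If $\rho^{(1)}$ has rank at most two, this bound is approached as $n\to\infty$, and*
$$
V_{m,0}=\frac16+\frac1{2(2^m-1)}.
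$$

The last expression is the integral of (1). The example of [1] therefore has asymptotically the largest loss possible under depolarizing noise.

### B. Arbitrary labeled states

Consider any training set $\{(\rho_l,\alpha_l)\}_{l=1}^T$ with labels in $[0,1]$, repetitions allowed. We take the training cost of [1, 2] with equal weights,
$$
\mathcal C=\frac1T\sum_{l=1}^T\Big[\big(\alpha_l-\langle M\rangle_{\rho_l}\big)^2+\Delta^2_{\rho_l}M\Big].
$$
Put $\rho=T^{-1}\sum_l\rho_l$ and $\delta=T^{-1}\sum_l\alpha_l\rho_l$. The solution $X$ of (4) is now Personick's estimator [14], and $0\le\delta\le\rho$ implies $0\le X\le\mathbb 1$.

The cost $\mathcal C$ differs from (6), taken at $c=\lambda$, by a constant. Hence its infimum over the circuits (2) exceeds the unrestricted minimum by exactly $\mathcal D_{m,a}$. Let $\mathcal E_{m,a}$ be the supremum of this excess over $n>m$ and all training sets.

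**Theorem 5.** *As $m\to\infty$,*
$$
\mathcal E_{m,0}=\frac{1+o(1)}3\,2^{-2(m+1)/3},\qquad
\mathcal E_{m,a}=\frac{1+o(1)}{12\,(2^m-2^{m-a})^2},
$$
*the latter uniformly in $1\le a\le m$. Both formulas remain true if only pure states are allowed. For $a\ge1$, the upper bound holds for every $m$ without the $o(1)$ term.*

*Remark.* The upper bounds are proved in Appendix B for every $\rho$ and every $0\le X\le\mathbb 1$. By (6) and rescaling, they apply to any one-parameter family whose symmetric logarithmic derivative has spectral width $W$. The Fisher information lost is then at most $W^2$ times these bounds.

## V. Conclusion

We have determined the worst-case variance added by a partial measurement when predicting the weight in a mixture of two arbitrary states. It is of order $2^{-2m/3}$ without auxiliary qubits and of order $2^{-2m}$ with at least one. The same exponents govern the training cost in general regression. All these circuits have $2^m$ outcomes, so the gap between them is due to the rank constraint.

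The lower bounds hold for every variational ansatz. The upper bounds allow arbitrary unitaries and make no claim about circuit depth. The exact constant in Theorem 1 at fixed $t$ remains open.

## Appendix A: Predicting the weight in an arbitrary mixture

We write $\mathcal D$ for $\mathcal D_{m,a}$ when the indices are clear.

### 1. Reduction to an assignment problem

An *assignment* is a $d\times k$ matrix $Q$ with
$$
Q_{ij}\ge0,\qquad\sum_jQ_{ij}=1,\qquad\sum_iQ_{ij}\le b.
$$
We call its columns *cells*. Given a *center* $c_j$ for each cell, its *cost* is $\sum_{ij}Q_{ij}w_i(x_i-c_j)^2$. An assignment with entries in $\{0,1\}$ is a *partition*.

**Lemma 6.** *The loss $\mathcal D$ is at most the cost of any assignment. If $\rho$ is diagonal in the basis $|i\rangle$, then $\mathcal D$ equals the least cost of a partition.*

*Proof.* The incidence matrix of a bipartite graph is totally unimodular, so the polytope of assignments has integer vertices [15, Ch. 19]. The cost is linear in $Q$. Hence, for fixed centers, it is minimized by a partition.

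A partition is realized by a unitary that maps the vectors $|i\rangle|0\rangle^{\otimes a}$ of cell $j$ into the $b$-dimensional subspace of outcome $j$. Since the $|i\rangle$ are eigenvectors of $X$, the sum in (5) then equals the cost. This step does not require $\rho$ to commute with $X$.

Conversely, if $\rho$ is diagonal, the sum in (5) is the cost of $Q_{ij}=\langle i|E_j|i\rangle$. This is an assignment by (2). ∎

**Lemma 7.** *Let $i\mapsto c(i)$ take values in a set $C$ of $J+1$ real numbers, and put $S=\sum_iw_i(x_i-c(i))^2$.*

*(a) If $a\ge1$ and $J\le k_a$, then $\mathcal D_{m,a}\le S$.*

*(b) If $\mathbb Ex=0$, $\mathbb Ex^2=t$ and $J\le k$, then*
$$
\mathcal D_{m,0}\le\Big(1-\frac Jk\Big)S+\frac{Jt}k+\frac1k\sum_{c\in C}c^2. \tag{A1}
$$

*Proof.* Let $N_c$ be the number of indices with $c(i)=c$.

(a) Put these indices into $\lceil N_c/b\rceil$ cells with center $c$. The number of cells used is less than $d/b+J+1\le k+1$.

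(b) Let $\epsilon=J/k$. Put a fraction $1-\epsilon$ of each of these indices into $\lceil(1-\epsilon)N_c/b\rceil$ cells with center $c$. This uses fewer than $(1-\epsilon)k+J+1=k+1$ cells. Give the unused cells center zero.

Let $v_j$ be the capacity left in cell $j$. Then $\sum_jv_j=\epsilon d$, and the cells opened for any one $c$ have total remaining capacity below $b$. Adding $v_j/d$ to every entry of column $j$ completes the assignment. The added cost is
$$
\sum_j\frac{v_j}d\,(t+c_j^2)\le\epsilon t+\frac1k\sum_{c\in C}c^2. \qquad∎
$$

### 2. Upper bounds in Theorem 1

We use two ways of rounding the eigenvalues. The first is a companding quantizer [8]. The second is dyadic rounding, as in [11].

*Fine rounding.* Put
$$
\omega(y)=(y^2+t)(1-y^2),\qquad\phi(x)=\int_0^x\frac{dy}{\sqrt{\omega(y)}}.
$$
For $\eta>0$ let $N=\lceil\phi(1)/\eta\rceil$. Define $c_j=\phi^{-1}(j\eta)$ for $0\le j<N$, and $c_N=1$. Round each $x_i$ to the nearest point of $C=\{0,\pm c_1,\dots,\pm c_N\}$, so that $J=2N$.

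The function $\omega$ is unimodal on $[0,1]$. For $c_j<x<c_{j+1}$, it is therefore at most $\omega(x)$ on one of the intervals $[c_j,x]$ and $[x,c_{j+1}]$. That interval has length at most $\eta\sqrt{\omega(x)}$. Using $\mathbb Ex^4\ge t^2$, we get
$$
S\le\eta^2\,\mathbb E\omega(x)\le2\eta^2t(1-t). \tag{A2}
$$
For $j\le N-2$ we have $\eta(c_j^2+t)\le\int_{c_j}^{c_{j+1}}(y^2+t)\,d\phi(y)$. Bounding each of the last two terms by $2$ gives
$$
\sum_{j=1}^N(c_j^2+t)\le4+\frac1\eta\int_0^1\sqrt{\frac{y^2+t}{1-y^2}}\,dy\le4+\frac{\pi}{\sqrt2\,\eta}. \tag{A3}
$$

*Coarse rounding.* Fix an integer $r\ge1$. Let $|q(x)|$ be the least of the numbers $1,\frac12,\dots,2^{1-r}$ that is at least $|x|$. Give $q(x)$ the sign of $x$, with $q(0)>0$. The squares of its $2r$ possible values sum to at most $8/3$, and
$$
\mathbb E[xq]\ge t,\qquad\mathbb Eq^2\le4t+4^{1-r}. \tag{A4}
$$

*Part (a).* Equations (A1)–(A3) give
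$$
\mathcal D\le2\eta^2t(1-t)+\frac{8+5/\eta}k .
$$
This also holds when $J>k$, because by (A3) the right-hand side then exceeds $t\ge\mathcal D$. Take $\eta=(kt(1-t))^{-1/3}$, or let $\eta\to\infty$ if $t=1$. The result is
$$
\mathcal D/t\le8z. \tag{A5}
$$

Next take $r=\lceil k/4\rceil$ and $c(i)=\gamma q(x_i)$, with $\gamma=t/(4t+10/k)$. Here $J=2r-1\le k/2$ and $4^{1-r}\le4/k$. By (A4),
$$
t-S\ge2\gamma t-\gamma^2(4t+4/k)>0.
$$
Now (A1) yields
$$
t-\mathcal D\ge\frac{t-S}2-\frac{8\gamma^2}{3k}\ge\gamma t-\frac{\gamma^2}2\Big(4t+\frac{10}k\Big)=\frac{t^2}{8t+20/k}.
$$
Hence $R\le7+20z$, which is at most $83z$ for $z\ge1/9$. For $z<1/9$, Eq. (A5) gives $R\le8z/(1-8z)\le72z$.

*Part (b).* Put $L=\ln(e/t)$ and note that $k_a\ge k/2$. Substituting $y=\sin\theta$ and using $\sin\theta\ge2\theta/\pi$, we find
$$
\phi(1)\le\tfrac\pi2\operatorname{arsinh}(t^{-1/2})\le\tfrac32L.
$$
For $k\ge4$ take $\eta=4\phi(1)/k$, so that $J=k/2$. Lemma 7(a) and (A2) give
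$$
\mathcal D/t\le72(1-t)L^2/k^2. \tag{A6}
$$
For $k=2$, rounding to $\{0\}$ or to $\{\pm1\}$ gives $\mathcal D\le\min\{t,1-t\}\le2t(1-t)$. So (A6) holds in this case too.

Now take the least $r$ with $4^{1-r}\le t$. Then $r\le2L$, so $q$ splits the indices into at most $4\ell$ nonempty level sets $B$. By the Cauchy–Schwarz inequality and (A4),
$$
\sum_B\frac{\big(\sum_{i\in B}w_ix_i\big)^2}{\sum_{i\in B}w_i}\ge\frac{(\mathbb E[xq])^2}{\mathbb Eq^2}\ge\frac t5,
$$
where sets of weight zero are omitted. Keep the $k/2$ sets with the largest terms, or all sets if there are fewer. Round each of them to its weighted mean, and all other indices to zero. Lemma 7(a) gives
$$
\frac t{t-\mathcal D}\le40\max\{1,\ell/k\}. \tag{A7}
$$

If $\ell\le k$, then $\ell=L$ because $d>k$, and the product of (A6) and (A7) is the required bound. If $\ell>k$, then $t<1/e$, and (A7) alone suffices. ∎

### 3. Lower bounds in Theorem 1

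Any probability vector $w$ and numbers $x_i\in[-1,1]$ with $\mathbb Ex=0$ arise from the states
$$
\rho^{(1,2)}=\sum_iw_i(1\pm x_i)|i\rangle\langle i|. \tag{A8}
$$
By Lemma 6, we only need to bound the cost of partitions. Indices that are not mentioned receive weight zero. We use $R\ge\mathcal D/t$, together with
$$
\min_c\big[w(x-c)^2+w'(x'-c)^2\big]=\frac{ww'}{w+w'}(x-x')^2\ge\tfrac12\min\{w,w'\}(x-x')^2. \tag{A9}
$$
The next lemma adjusts an example to a prescribed $t$.

**Lemma 8.** *Let finitely many marked points in $[0,1]$ have total weight $s\le1/2$ and second moment $\sigma=\sum w_ix_i^2$, with $2\sigma\le t\le1-s$. One can add a weight $p\ge0$ at $1$ and a weight $\beta\ge1/4$ at some $-y\in[-1,0]$ to obtain a probability distribution with mean zero and second moment $t$.*

*Proof.* Let $\mu=\sum w_ix_i\le s$. For $0\le p\le(1-s-\mu)/2$, put $\beta=1-s-p$ and $y=(p+\mu)/\beta$. Then $\beta\ge1/4$, $0\le y\le1$, and the mean is zero.

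At $p=0$ the second moment is $\sigma+\mu^2/(1-s)\le2\sigma$, because $\mu^2\le s\sigma$. At the largest $p$ we have $y=1$, and it is $\sigma+1-s$. By continuity it takes the value $t$. ∎

*Part (a).* Write $z=z_1+z_2$ with $z_1=1/(kt)$. In both examples below, the weight $p$ occupies one index. The weight $\beta$ is spread equally over all the other unmarked indices, which we call the *background*. Since $a=0$, each cell contains exactly $b\ge2$ indices.

First take no marked points, with $p=t/(1+t)$ and $y=t$. The cell containing $p$ also contains a fraction $\nu=(b-1)/(d-1)\ge1/(2k)$ of the background. By (A9), $\mathcal D=t\nu(1+t)/(t+\nu)$. Therefore
$$
R=\frac{\nu(1+t)}{t(1-\nu)}\ge\frac{z_1}2. \tag{A10}
$$
If $2kt(1-t)\le1$, then $z_2\le z_1$ and the proof is complete.

Otherwise let $s=t(1-t)/2$ and $N=\lceil(4ks)^{1/3}\rceil$. Then $2\le N\le k$, so $N+2\le d$. Mark the points $\frac12+\frac r{2N}$ for $1\le r\le N$, each with weight $s/N$, and apply Lemma 8.

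A cell with $u\ge2$ marked points costs at least
$$
\frac sN\cdot\frac1{4N^2}\cdot\frac{u(u^2-1)}{12}\ge\frac{us}{16N^3}.
$$
A cell with exactly one marked point, and without $p$, has background weight at least $\beta/(2k)\ge s/(2N^3)$. The background is at distance at least $1/2$ from the marked point. By (A9), this cell costs at least $s/(16N^3)$.

These two cases cover all but at most one marked point. Since $N\le2(4ks)^{1/3}$,
$$
\mathcal D\ge\frac{(N-1)s}{16N^3}\ge\frac s{32N^2}\ge\frac{tz_2}{407}.
$$
Together with (A10), this gives $z\le409R_{n,m,0}(t)$.

*Part (b), $\ell\le16k$.* Let $N=2k-2$, $h=L/(2N)$ and $\sigma=t(1-t)/12$. For $0\le r<N$, mark $x_r=e^{-rh}$ with weight $\sigma/(Nx_r^2)$. The total weight is at most $\sigma e^L\le(1-t)/4$, so Lemma 8 applies. Put $p$ and $\beta$ on one index each. This uses $2k\le d$ indices.

Consider the $2k-1$ indices carrying the marked points and $\beta$. By (A9), any two of them in one cell cost at least $\sigma(1-e^{-h})^2/(2N)$. Pairing them within cells leaves at most $k$ unpaired, so there are at least $(k-1)/2=N/4$ disjoint pairs. Hence
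$$
R\ge\frac\sigma{8t}(1-e^{-h})^2\ge\frac{1-t}{6144}\min\{1,\ell/k\}^2,
$$
which has the required order.

*Part (b), $\ell>16k$.* We use a geometric example of the kind in [10, 11]. Let
$$
N=\min\{d/2-1,\ 1+\lfloor\log_4(1/t)\rfloor\}\ge\ell/4.
$$
Put weight $4^rt/(2N)$ at each of the points $\pm2^{-r}$ for $0\le r<N$. These weights sum to at most one, and we put the remainder at zero. The mean is zero and the second moment is $t$.

If $r$ is the largest level present in a cell, then $|\delta_j|\le2^rt/N$ and $p_j\ge4^rt/(2N)$. Thus each cell contributes at most $2t/N$ to $t(E)$. It follows that $R\ge N/(2k)-1\ge\ell/(16k)$. ∎

### 4. The case of depolarizing noise

Let $\rho^{(1)}$ have eigenvalues $v_1/d\ge\dots\ge v_d/d$, and put $\chi(u)=u/(1+u)$. For a partition of its eigenbasis, let $u_j$ be the average of the $v_i$ in cell $j$. Direct substitution gives
$$
t=1-\frac2d\sum_i\chi(v_i),\qquad t(E)=1-\frac2k\sum_j\chi(u_j).
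$$
Take consecutive blocks, as in [1]. Every $v_i$ in block $j<k$ is at least $u_{j+1}$, and $u_1\le k$. Hence
$$
t-t(E)\le\frac2k\chi(u_1)\le\frac2{k+1}.
$$

Suppose the rank is at most two. Since $\chi$ is subadditive, the best partition puts the whole support in one cell. Lemma 6 then gives $t-\mathcal D=(k-1)/(k+1)$, which yields the stated $V_{m,0}$. Finally, $t\ge1-4/d$ tends to one as $n\to\infty$. This proves Proposition 4. ∎

## Appendix B: Exact constants

### 1. Upper bounds

We use a randomly shifted grid, known in quantization as dithering [8]. For an interval $[A_-,A_+]$ and an integer $J\ge1$, put
$$
\eta=\frac{A_+-A_-}J,\qquad u_j=A_-+(j+\xi)\eta\quad(0\le j\le J), \tag{B1}
$$
with $\xi$ uniform on $[-\frac12,\frac12]$. For each point of the interval, the error of rounding to the nearest $u_j$ is uniform on $[-\eta/2,\eta/2]$. Its mean square is $\eta^2/12$.

*Theorem 2.* Let $\Lambda=\ln(1/t)$, $\tau=\sqrt{t/\Lambda}$ and $A=\operatorname{arsinh}(1/\tau)$. Then $2A\sim\Lambda$ and $\tau e^A\to2$. Write $x=\tau\sinh u$, round $u\in[-A,A]$ by (B1), and use the values $c_j=\tau\sinh u_j$.

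We have $|\sinh(u+v)-\sinh u|\le|v|e^{|v|}\cosh u$. Averaging over $\xi$ shows that some shift gives
$$
S\le e^\eta\,\frac{\eta^2}{12}\,(t+\tau^2).
$$
For $a\ge1$ take $J=k_a$. Lemma 7(a) gives $\mathcal D/t\le(1+o(1))\Lambda^2/(12k_a^2)$.

For $a=0$ take $J=\lceil2A(kt/6)^{1/3}\rceil$. Then $\eta^3\sim6/(kt)\to0$, and eventually $J\le k$. Moreover, $Jt=o(1/\eta)$ and
$$
\sum_jc_j^2\le\frac{\tau^2}4\sum_je^{2|u_j|}\le\frac{\tau^2e^{2A+\eta}}{2(1-e^{-2\eta})}=\frac{1+o(1)}\eta .
$$
By (A1),
$$
\frac{\mathcal D}t\le(1+o(1))\Big(\frac{\eta^2}{12}+\frac1{kt\eta}\Big)=(1+o(1))\Big(\frac3{4kt}\Big)^{2/3}.
$$
In both cases $\mathcal D/t\to0$, so $R=(1+o(1))\mathcal D/t$.

*Theorem 5.* For $a\ge1$, use (B1) on $[0,1]$ with $J=k_a$. Lemma 7(a) gives $\mathcal D\le1/(12k_a^2)$.

For $a=0$, let $J=\lceil(k/4)^{1/3}\rceil$ and $K=\lceil k^{5/6}\rceil$, with $k$ so large that $K+J<k$. Call the $Kb$ indices of largest weight *heavy* and the others *light*. Each light index has weight at most $1/(Kb)$. Let $\beta$ be their total weight. We build an assignment in three steps.

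1. Round the heavy indices by (B1) on $[0,1]$. For some shift this costs at most $(1-\beta)/(12J^2)$. Put each of the $J+1$ groups into as few cells as possible, with center $u_j$. This uses $K+v$ cells for an integer $0\le v\le J$. There are $vb$ vacant places, fewer than $b$ in each group.

2. Fill each vacant place with a fraction $1/((k-K)b)$ of every light index. The cost is at most
$$
\frac\beta{k-K}\max_{0\le x\le1}\sum_{j=0}^J(x-u_j)^2\le\beta\,\frac{J/3+O(1)}{k-K}.
$$
Here the maximum is attained at an endpoint, by convexity.

3. What remains of the light indices exactly fills the other $k-K-v$ cells. Fill these cells one after another, in increasing order of $x_i$. Each receives weight at most $1/K$, and their ranges of $x$ have disjoint interiors in $[0,1]$. With centers inside these ranges, their total cost is at most $1/K$.

By Lemma 6,
$$
\mathcal D\le(1-\beta)\frac1{12J^2}+\beta\frac J{3k}+O(k^{-5/6})\le\frac13(2k)^{-2/3}+O(k^{-5/6}). \qquad∎
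$$

### 2. Lower bounds

Let $f\ge0$ be a bounded function on $[-1,1]$ with $\int f=1-\beta<1$. For large $n$ we define a diagonal example as follows.

Cut $[-1,1]$ into $2N$ equal intervals, where $N=\lfloor\sqrt d\rfloor$. Represent each interval $I$ by one index of weight $\int_If$, placed at a point $x_I\in I$ with $x_I^2\int_If=\int_Ix^2f$. Spread the weight $\beta$ equally over the other $d-2N$ indices, all at $x=0$. The second moment is exactly $\int x^2f$, and the mean is zero if $f$ is even.

**Lemma 9.** *Put $g=2^{m-a}$. For these examples, with $m$ and $a$ fixed,*
$$
\mathcal D_\infty:=\liminf_{n\to\infty}\mathcal D\ \ge\min_{|c_1|\le\dots\le|c_k|\le1}\Big\{\int f(x)\min_j(x-c_j)^2dx+\frac\beta g\sum_{j=1}^gc_j^2\Big\}. \tag{B2}
$$

*Proof.* Take an optimal partition, with centers in $[-1,1]$. The $2N$ indices representing $f$ cost at least the integral minus $4/N$.

The other indices number $gb-2N$, and each cell holds at most $b$ of them. Their cost is therefore at least $(\beta/d)\big(b\sum_{j\le g}c_j^2-2N\big)$. Now let $n\to\infty$. ∎

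Suppose an interval $I$ has $J_I$ centers in its interior. Adding its endpoints as centers and applying convexity to the gap lengths gives
$$
\int_I\min_j(x-c_j)^2dx\ge\frac{|I|^3}{12(J_I+1)^2}. \tag{B3}
$$

*The case $a=0$.* Here $g=k$. Cut $[-1,1]$ into $2P$ intervals of length $1/P$. Put $F=P^{-3}\inf_If$, $G=(\beta/k)\inf_Ix^2$ and $u=J_I+1$. By (B3) and the inequality of arithmetic and geometric means, the interval $I$ contributes at least
$$
\frac F{12u^2}+Gu-G\ge\Big(\frac34\Big)^{2/3}F^{1/3}G^{2/3}-\frac1k
$$
to (B2). Summing over the intervals,
$$
\mathcal D_\infty\ge\Big(\frac{3\beta}{4k}\Big)^{2/3}\frac1P\sum_I\inf_If^{1/3}\,\inf_I|x|^{4/3}-\frac{2P}k. \tag{B4}
$$

For Theorem 2, fix $\theta\in(0,1)$. Take $f=t/((1-\theta^2)|x|)$ on $\theta\le|x|\le1$, and zero elsewhere. The second moment is $t$, and $\beta\to1$ as $t\to0$. For fixed $P$, the last term in (B4) is $o(t^{1/3}k^{-2/3})$ because $kt\to\infty$. Letting $P\to\infty$ afterwards gives
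$$
\liminf\frac{\mathcal D_\infty}{t^{1/3}k^{-2/3}}\ge\Big(\frac34\Big)^{2/3}(1-\theta^2)^{2/3}.
$$
Finally, let $\theta\to0$.

For Theorem 5, take $f=x^2$ on $[0,1]$ and zero elsewhere, so that $\beta=2/3$. Letting first $k\to\infty$ and then $P\to\infty$ in (B4) gives
$$
\liminf\,(2k)^{2/3}\mathcal D_\infty\ge\int_0^1x^2dx=\frac13 .
$$

*The case $a\ge1$.* Let $\theta,\epsilon>0$. Since $k_a=k-g$, any choice of centers satisfies one of the following:

- (i) the second term in (B2) is at least $\beta\epsilon\theta^2$;
- (ii) at most $k_a+\epsilon k$ centers have $|c_j|>\theta$.

For Theorem 2, take $\theta=\sqrt t$ and $\epsilon=\Lambda/k$. Let $f=t/(\Lambda|x|^3)$ on $\theta\le|x|\le1$, and zero elsewhere. The second moment is $t$, and $\beta\ge1-1/\Lambda$. In case (i) the cost is at least $\beta t\Lambda/k$, which eventually exceeds $t\Lambda^2/(12k_a^2)$.

In case (ii), let $P=\lceil\sqrt{k\Lambda}\rceil$ and $h=\Lambda/(2P)$. Cut the support of $f$ into $2P$ intervals of the form $\pm[u,ue^h]$. Each has length at least $uh$, and on it $f\ge te^{-3h}/(\Lambda u^3)$. By (B3) and convexity, the cost is at least
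$$
\frac{te^{-3h}h^3}{12\Lambda}\sum_I\frac1{(J_I+1)^2}\ge\frac{e^{-3h}\,t\Lambda^2}{12(k_a+\Lambda+2P)^2}=(1-o(1))\frac{t\Lambda^2}{12k_a^2}.
$$

For Theorem 5, fix $\beta,\theta,\epsilon\in(0,1)$ and take $f=1-\beta$ on $[0,1]$, and zero elsewhere. Applying (B3) to $[\theta,1]$ in case (ii), we get
$$
\mathcal D_\infty\ge\min\Big\{\beta\epsilon\theta^2,\ \frac{(1-\beta)(1-\theta)^3}{12(k_a+\epsilon k+1)^2}\Big\}.
$$
Let $k\to\infty$, and then $\beta,\theta,\epsilon\to0$. Both estimates are uniform in $a$ because $k_a\ge k/2$.

It remains to realize the examples. Those for Theorem 2 have mean zero and second moment $t$, so (A8) gives the required states. For Theorem 5, use the pure states $|i\rangle$ with labels $x_i$, repeated with frequencies approaching $w_i$. By Lemma 6, the loss is continuous in these frequencies. This completes the proofs of Theorems 2 and 5. ∎
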